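# Nash Bounds with Common Noise, Coalitions and Local Information for Entropy-Regularized Linear-Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the gain from abandoning Gaussian mean field policies in finite-horizon, entropy-regularized linear-quadratic games with continuous types and convex costs. States and actions are vectors. Both the individual and the common noise may depend on the state, the action and the empirical mean. At temperature $\gamma$, a fully informed coalition of $n$ among $N$ players gains, per member, at most a constant times the sum of $(1+\gamma)/N$, $n^2/N^2$ and a squared consistency residual. The case $n=1$ extends a theorem of Liu to common noise, a problem left open in that paper. Suppose next that the coalition observes only the common noise and $\ell$ players, its members included, and that these players have additive noise with a nondegenerate individual part. At fixed temperature and at a mean field fixed point with a finite fourth moment, the order then improves to $(n^2+\ell)/N^2$, which is $N^{-2}$ for a decentralized deviation. A scalar example attains this order for all $n\le\ell\le N$. The condition on the noise cannot be dropped: in a subclass of Liu's model, own-state history alone yields a gain of order $1/N$.

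## 1 Introduction

An entropy reward makes the optimal policy of a linear-quadratic (LQ) problem Gaussian [16]. A policy of this kind, computed for an infinite population, is only approximately optimal among $N$ players. A deviator can profit from the random gap between the empirical mean and its forecast, and also from moving the empirical mean. We study how these two gains depend on the number of deviators and on what they observe, in a population exposed to common noise.

Mean field games go back to [9, 11], and a continuum of individual parameters appears in [8]. For identical players and no entropy, Huang and Yang [10] prove an $O(1/N)$ Nash bound when the individual noise depends on the player's action and the common noise on the average action. Si and Shi [15] let both noises depend on the player's state and action and on the state average. They obtain $O(N^{-1/2})$ for identical players and open-loop strategies. Both papers admit indefinite weights, which we do not.

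Entropy-regularized mean field games are studied in [5, 7]. The closest work is by Liu [12], who treats scalar states, continuous types and independent noises. For a policy built from a mean path $m$, Theorem 4.1 of [12] bounds the type-averaged gain of one fully informed player by
$$C\Big(\frac{1+\gamma}{N}+\|\mathscr T[m]-m\|_{L^2}^2\Big),$$
where $\mathscr T$ is the consistency map. The same bound is given for deviations based on the player's own state history. Remark 4.6 of [12] leaves open the extension to common noise, whether additive or dependent on states and actions.

Joint deviations were introduced by Aumann [1]. The recent preprints [2] study how large a coalition must be to block an equilibrium of a mean field game at a given tolerance, with deviations based on each member's private information. We use their criterion of average gain per member, and allow members to pool information.

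We prove three results for finite horizons and convex quadratic costs.

1. Theorem 4.1 covers vector states, common noise depending on state, action and mean, and fully informed coalitions of any size $n$. Liu's bound persists with the single extra term $n^2/N^2$. Its order is thus unchanged for coalitions of up to $\sqrt N$ players.
2. Theorem 5.1 replaces $1/N$ by $\ell/N^2$, at fixed temperature, when only $\ell$ players are observed. It requires additive, nondegenerate noise for those players and a fourth moment for the mean input. Proposition 5.2 shows that the dependence on $n$, $\ell$ and $N$ in both theorems is optimal.
3. Theorem 5.3 concerns Liu's model at a fixed point. Suppose that the action enters the volatility of the deviator and of a positive fraction of the population, and that the mean enters the deviator's dynamics. Then own-state history already yields a gain of order $1/N$.

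The proof in [12] solves an $N$-dimensional best-response Riccati equation. We instead realize the relaxed dynamics so that the state is affine in the action mean and in the square root of the action covariance, and use the standard bound of an optimality gap by the first variation of a strongly convex cost. Fluctuations are estimated by the Efron–Stein method [3] and a filtering formula [6]. The deviation in Theorem 5.3 probes the system, in the sense of dual control [4].

The game is set up in Section 2 and the policies in Section 3. Section 4 treats full information, Section 5 treats local information, and Section 6 records what remains open.

## 2 Game and Information

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\mathcal H(\pi)=-\int\pi\log\pi$. For $p\in\{2,4\}$, let $\mathbb H^p$ be the space of progressive processes with
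$$\|z\|_{\mathbb H^p}=\Big\|\Big(\int_0^T|z_t|^2dt\Big)^{1/2}\Big\|_p<\infty,$$
and put $\|z\|=\|z\|_{\mathbb H^2}$. The subspace $\mathbb H_0^p$ consists of the processes adapted to the common noise. Constants $c,C>0$ may depend on $T,\beta,x_0$, the dimensions, bounds on the coefficients and on $R^{-1}$, and a bound $M$ on the mean input. They never depend on $N$, on $\gamma$ or on the deviating players.

Fix $T>0$, a discount rate $\beta\ge0$ and a temperature $\gamma>0$. States lie in $\mathbb R^{d_x}$ and actions in $\mathbb R^{d_a}$. Noises are indexed by $r=1,\dots,r_1$, and the first $r_0\ge0$ are common.

**Assumption 2.1.** The type space $\Theta\subset\mathbb R^d$ is compact. The matrices $A,\bar A,B,C^r,\bar C^r,D^r,Q,\Gamma,\bar Q,R,H,\bar H$ and the vectors $\sigma^r$ are continuous in the type. The matrix $R$ is symmetric positive definite, and $H$, $\bar H$ and $\begin{pmatrix}Q&\Gamma\\\Gamma^\top&\bar Q\end{pmatrix}$ are symmetric positive semidefinite.

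The types $\theta_j$ are independent, with arbitrary laws $F_j$. Dirac laws give a fixed population. We write $A_j=A_{\theta_j}$, and likewise for other quantities.

Player $j$ chooses an action density $\pi^j_t$. Let $u^j_t$ be its mean and $S^j_t$ the positive definite square root of its covariance. With $\bar m_N=N^{-1}\sum_jX^j$ and $X_0^j=x_0$, the dynamics are
$$\begin{aligned}dX^j={}&(A_jX^j+\bar A_j\bar m_N+B_ju^j)\,dt\\&+\sum_r(\sigma_j^r+C_j^rX^j+\bar C_j^r\bar m_N+D_j^ru^j)\,dW^{j,r}+\sum_rD_j^rS^j\,d\widetilde W^{j,r}.\end{aligned}\tag{2.1}$$
For $r\le r_0$, the Brownian motion $W^{j,r}=W^{0,r}$ is shared and observed by all players. Apart from this identification, the scalar Brownian motions $W^{j,r}$ and the $d_a$-dimensional Brownian motions $\widetilde W^{j,r}$ are independent.

The generator of (2.1) is the strict-control generator averaged over independently drawn actions. In particular, exploration produces individual noise even through the common loadings; compare [14]. Player $i$ pays
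$$\begin{aligned}J_i=\mathbb E\Big[&\int_0^Te^{-\beta t}\Big(\tfrac12\langle Q_iX^i,X^i\rangle+\langle X^i,\Gamma_i\bar m_N\rangle+\tfrac12\langle\bar Q_i\bar m_N,\bar m_N\rangle\\&\qquad\qquad+\tfrac12\int\langle R_ia,a\rangle\pi^i_t(da)-\gamma\mathcal H(\pi^i_t)\Big)dt\\&+\tfrac12e^{-\beta T}\big(\langle H_iX_T^i,X_T^i\rangle+\langle\bar H_i\bar m_N(T),\bar m_N(T)\rangle\big)\Big].\end{aligned}\tag{2.2}$$

Let $\hat\pi$ be the profile of own-state feedback policies constructed in Section 3, and let $\mathcal I$ be a coalition of $n\ge1$ players. A *deviation* consists of:

- a filtered probability space on which the types are $\mathcal F_0$-measurable and the noises jointly form an $(\mathcal F_t)$-Brownian motion;
- progressive densities $(\pi^i)_{i\in\mathcal I}$ with $\mathbb E\int_0^T\big(\int|a|^2\pi^i_t(da)+|\mathcal H(\pi^i_t)|\big)dt<\infty$.

The other players keep their feedback policies, so (2.1) is a linear system with a unique solution. The gain per member and the full-information gain are
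$$\mathcal G=\frac1n\sum_{i\in\mathcal I}\big[J_i(\hat\pi)-J_i(\pi^{\mathcal I},\hat\pi^{-\mathcal I})\big],\qquad \mathcal E_{\mathcal I}=\sup\mathcal G .$$
For a set $\mathcal O\supseteq\mathcal I$ of $\ell$ players, let $\mathcal E_{\mathcal I}^{\mathcal O}$ be the supremum over deviations whose densities are adapted to the completed filtration of $W^0$ and $(\theta_j,X^j)_{j\in\mathcal O}$. Then $0\le\mathcal E_{\mathcal I}^{\mathcal O}\le\mathcal E_{\mathcal I}$.

**Remark 2.2.** By the *scalar model* we mean that of [12]: $d_x=d_a=r_1=1$, $r_0=0$, $\Gamma=0$, $B\ne0$ and $\beta,\sigma,Q,H>0$. In [12] the two noise terms of (2.1) are merged into $\sqrt{a_j}\,dW^j$, where $a_j$ is the sum of the squares of their coefficients.

Every deviation admissible in [12] gives a deviation in our sense. Choose a progressive orthogonal $2\times2$ matrix $U_j$ whose first row, multiplied by $\sqrt{a_j}$, is the pair of noise coefficients in (2.1). Adjoin an independent Brownian motion $\check W^j$ and set
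$$(dW^{j,1},d\widetilde W^{j,1})^\top=U_j^\top(dW^j,d\check W^j)^\top .$$
By Lévy's theorem these are independent Brownian motions, and the same states and densities solve (2.1). The cost of $\hat\pi$ is unchanged, by uniqueness in law. Our upper bounds therefore apply to both the full-information and the decentralized gains of [12].

We use one standard estimate repeatedly. If $z$ solves a linear SDE with bounded coefficients and deterministic initial value, and $f$ collects its inhomogeneous drift and diffusion terms, then
$$\Big\|\sup_{s\le t}|z_s|\Big\|_p^2\le C\big(|z_0|^2+\|f\mathbf 1_{[0,t]}\|_{\mathbb H^p}^2\big)\le C\Big(|z_0|^2+\int_0^t\|f_s\|_p^2ds\Big).\tag{2.3}$$

## 3 Adapted Mean Field Policy

### 3.1 Control for a Random Mean

The construction follows stochastic LQ theory [17]. Fix $m\in\mathbb H_0^p$ with $\|m\|_{\mathbb H^p}\le M$, and suppress the type. Put
$$\hat R=R+\sum_rD^{r\top}PD^r,\qquad K=\hat R^{-1}\Big(B^\top P+\sum_rD^{r\top}PC^r\Big),$$
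where
$$-\dot P=-\beta P+A^\top P+PA+\sum_rC^{r\top}PC^r+Q-K^\top\hat RK,\qquad P(T)=H.\tag{3.1}$$
With $A^{\rm cl}=A-BK$ and $C^{r,\rm cl}=C^r-D^rK$, the right side of (3.1) equals
$$-\beta P+A^{{\rm cl}\top}P+PA^{\rm cl}+\sum_rC^{r,{\rm cl}\top}PC^{r,\rm cl}+Q+K^\top RK .$$
This Lyapunov form gives $P\ge0$, and hence $\hat R\ge R$, as long as the solution exists. Dropping $-K^\top\hat RK$ in (3.1) then bounds $\operatorname{tr}P$ by Gronwall's lemma. So $P$ exists on $[0,T]$, and it is bounded and continuous in the type.

Write $\sigma^r[m]=\sigma^r+\bar C^rm$. Set $\xi^r=0$ for $r>r_0$, and let $(\eta,\xi)$ solve
$$\begin{aligned}d\eta={}&\Big[(\beta-A^{{\rm cl}\top})\eta-(P\bar A+\Gamma)m-\sum_rC^{r,{\rm cl}\top}(P\sigma^r[m]+\xi^r)\Big]dt+\sum_{r\le r_0}\xi^rdW^{0,r},\\\eta_T={}&0.\end{aligned}\tag{3.2}$$
A linear backward SDE with bounded coefficients and zero terminal value has a unique adapted solution, whose $\mathbb H^p$ norm is at most a constant times that of the forcing [18, Chapter 4]. The solution is therefore continuous in the type as an element of $\mathbb H^p_0$, and we fix jointly measurable versions. Define
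$$k=\hat R^{-1}\Big(B^\top\eta+\sum_rD^{r\top}(P\sigma^r[m]+\xi^r)\Big),\qquad \pi^m(\cdot\mid t,x)=\mathcal N(-Kx-k,\ \gamma\hat R^{-1}).\tag{3.3}$$
Under $\hat\pi$, each player uses (3.3) with its own type and state. We have
$$\sup_\theta\big(\|\eta_\theta\|_{\mathbb H^p}+\|\xi_\theta\|_{\mathbb H^p}+\|k_\theta\|_{\mathbb H^p}\big)\le C.\tag{3.4}$$

### 3.2 Verification with a Perturbed Mean

Let $J(\pi;z)$ be one player's cost when a process $z$ replaces $\bar m_N$ in (2.1)–(2.2). Take $\hat z,z\in\mathbb H^2$ with square-integrable terminal values. Let $(\hat X,\hat u,\hat S)$ arise from the feedback $\pi^m$ and the input $\hat z$. Let $(X,u,S)$ arise, with the same noises, from the input $z$ and a density process $\pi$ that is integrable as in Section 2. Set
$$\delta=\hat z-m,\quad x=X-\hat X,\quad\bar x=z-\hat z,\quad\Delta u=u-\hat u,\quad\Delta S=S-\hat S .$$
The *correction* to the feedback is $w=u+KX+k=\Delta u+Kx$. We also define
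$$\Pi=P\hat X+\eta,\qquad\Xi^r=P(\sigma^r[m]+C^r\hat X+D^r\hat u)+\xi^r,$$
$$G=\Gamma^\top+\bar A^\top P+\sum_r\bar C^{r\top}PC^{r,\rm cl},\qquad G'=\sum_r\bar C^{r\top}PD^r,$$
$$\psi=\Gamma^\top\hat X+\bar Q\hat z+\bar A^\top\Pi+\sum_r\bar C^{r\top}(\Xi^r+P\bar C^r\delta).$$

**Lemma 3.1.** *We have $J(\pi;z)-J(\pi^m;\hat z)=L+\mathcal R$, where*
$$L=\mathbb E\int_0^Te^{-\beta t}\big[\langle\delta,Gx+G'w\rangle+\langle\psi,\bar x\rangle\big]dt+e^{-\beta T}\mathbb E\langle\bar H\hat z_T,\bar x_T\rangle\tag{3.5}$$
*and $\mathcal R\ge c(\|\Delta u\|^2+\|\Delta S\|^2)$. If $\pi$ is Gaussian and $\Delta S=0$, then also*
$$\mathcal R\le C\big(\|\Delta u\|^2+\sup_t\|x_t\|_2^2+\sup_t\|\bar x_t\|_2^2\big).$$

*Proof.* Gaussian laws maximize entropy at given covariance. The action and entropy cost is therefore at least
$$\tfrac12\langle Ru,u\rangle+\tfrac12\langle RS,S\rangle-\gamma\log\det S-\tfrac{\gamma d_a}2\log(2\pi e),$$
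with equality for Gaussian densities. The state costs and $-\log\det$ are convex. Expanding at the hatted variables gives both bounds on $\mathcal R$, with linear part
$$\begin{aligned}\mathbb E\int_0^Te^{-\beta t}\big[&\langle Q\hat X+\Gamma\hat z,x\rangle+\langle\Gamma^\top\hat X+\bar Q\hat z,\bar x\rangle+\langle R\hat u,\Delta u\rangle\\&+\langle R\hat S-\gamma\hat S^{-1},\Delta S\rangle\big]dt+e^{-\beta T}\mathbb E\big[\langle\Pi_T,x_T\rangle+\langle\bar H\hat z_T,\bar x_T\rangle\big].\end{aligned}\tag{3.6}$$
It remains to identify (3.6) with (3.5). From (3.3),
$$R\hat u+B^\top\Pi+\sum_rD^{r\top}\Xi^r=0,\qquad\hat R\hat S=\gamma\hat S^{-1}.\tag{3.7}$$
Equations (3.1) and (3.2), together with $PB+\sum_rC^{r\top}PD^r=K^\top\hat R$, give
$$\begin{aligned}d\Pi={}&\Big[(\beta-A^\top)\Pi-\sum_rC^{r\top}\Xi^r-Q\hat X-\Gamma m+P\bar A\delta\Big]dt\\&+\sum_r(\Xi^r+P\bar C^r\delta)\,dW^r+\sum_rPD^r\hat S\,d\widetilde W^r .\end{aligned}$$
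The state difference starts at zero and satisfies
$$dx=(Ax+\bar A\bar x+B\Delta u)dt+\sum_r(C^rx+\bar C^r\bar x+D^r\Delta u)dW^r+\sum_rD^r\Delta S\,d\widetilde W^r.\tag{3.8}$$
Hence the drift of $e^{-\beta t}\langle\Pi,x\rangle$ is $e^{-\beta t}$ times
$$\begin{aligned}&\langle P\bar A\delta-Q\hat X-\Gamma m,x\rangle+\Big\langle B^\top\Pi+\sum_rD^{r\top}\Xi^r,\Delta u\Big\rangle+\langle(\hat R-R)\hat S,\Delta S\rangle\\&+\sum_r\langle P\bar C^r\delta,C^rx+D^r\Delta u\rangle+\Big\langle\bar A^\top\Pi+\sum_r\bar C^{r\top}(\Xi^r+P\bar C^r\delta),\bar x\Big\rangle .\end{aligned}$$
Both $\Pi$ and $x$ have square-integrable suprema and diffusion coefficients in $\mathbb H^2$. By the Burkholder–Davis–Gundy inequality, the local martingale part of the product is a martingale.

Substitute the resulting expression for $e^{-\beta T}\mathbb E\langle\Pi_T,x_T\rangle$ into (3.6). The cancellations (3.7) and the identity $C^rx+D^r\Delta u=C^{r,\rm cl}x+D^rw$ give (3.5). ∎

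When $z=\hat z=m$, we have $L=0$. Thus $\pi^m$ is optimal against $m$.

### 3.3 Conditional Consistency

Let $Y^\theta$ be the state under $\pi_\theta^m$ with input $m$, and let $\mathbb E^0$ denote conditioning on $W^0$. The conditional mean $\mu_\theta[m]=\mathbb E^0Y^\theta$ solves
$$d\mu=(A^{\rm cl}\mu+\bar Am-Bk)dt+\sum_{r\le r_0}(C^{r,\rm cl}\mu+\sigma^r[m]-D^rk)dW^{0,r},\qquad\mu_0=x_0.\tag{3.9}$$
This equation does not involve $\gamma$. By (2.3) and (3.4),
$$\sup_{\theta,t}\|\mu_\theta(t)\|_p\le C,\qquad\sup_{\theta,t}\|Y^\theta_t\|_p^2\le C(1+\gamma).\tag{3.10}$$
For a type law $F$, put $\mathscr T[m]=\int\mu_\theta[m]F(d\theta)$. A *fixed point* is a solution of $m=\mathscr T[m]$ in $\mathbb H_0^2$. Together with (3.2) and (3.9), this is the adapted consistency system.

**Proposition 3.2.** *Let $\bar a=\sup_\theta(|\bar A_\theta|+|\Gamma_\theta|+\sum_r|\bar C^r_\theta|)$. If $T$ or $\bar a$ is small enough, the other data being fixed, there is a unique fixed point, and it belongs to $\mathbb H_0^4$.*

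*Proof.* The coefficients $P,\hat R,K$ do not involve $\bar A,\Gamma,\bar C^r$. For two inputs $m,m'$, the backward estimate bounds the differences of $\eta,\xi,k$ in $\mathbb H^p$ by $C_*\bar a\|m-m'\|_{\mathbb H^p}$. Here $C_*$ is independent of $\bar a$ and stays bounded as $T\downarrow0$. Applying (2.3) to (3.9) and enlarging $C_*$ gives
$$\|\mathscr T[m]-\mathscr T[m']\|_{\mathbb H^p}\le C_*\bar a\sqrt T\,\|m-m'\|_{\mathbb H^p}.$$
Apply Banach's theorem for $p=2$ and $p=4$. ∎

None of the bounds below uses this smallness condition.

## 4 Finite-Population Performance

Define the mean response of the population and its residual by
$$M_N=\frac1N\sum_j\int\mu_\theta[m]F_j(d\theta),\qquad d_N=M_N-m .$$

**Theorem 4.1.** *Let Assumption 2.1 hold and let $M<\infty$. For all $N$, all type laws $F_1,\dots,F_N$, all $\gamma>0$, all $m\in\mathbb H_0^2$ with $\|m\|\le M$, and every coalition $\mathcal I$ of $n$ players,*
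$$\mathcal E_{\mathcal I}\le C\Big(\frac{1+\gamma}N+\frac{n^2}{N^2}+\|d_N\|^2\Big).\tag{4.1}$$
*The constant does not depend on the type laws.*

In particular, no joint deviation improves every member's cost by more than the right side. Write $\mathcal E_{\mathcal I}(\theta^N)$ for the gain at a fixed type vector.

**Corollary 4.2.** *Keep the assumptions of Theorem 4.1.*

*(a) If $F_j=F$ for all $j\notin\mathcal I$, then (4.1) holds with $\mathscr T[m]-m$ in place of $d_N$. The same bound holds for the outer expectation of $\mathcal E_{\mathcal I}(\theta^N)$ over the types.*

*(b) Let $m$ be a fixed point and $0<\alpha<1$. With $F^{\otimes N}$-probability at least $1-\alpha$, simultaneously for all coalitions,*
$$\mathcal E_{\mathcal I}(\theta^N)\le C\Big(\frac{1+\gamma+\log(1/\alpha)}N+\frac{|\mathcal I|^2}{N^2}\Big).$$

For $n=1$ in the scalar model, these statements give the bounds in Theorem 4.1 and Corollaries 4.2 and 4.3 of [12]. For $r_0\ge1$, they give the extensions proposed in Remark 4.6 of that paper.

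### 4.1 Conditional Fluctuations of the Empirical Mean

Let $\hat X^j$ be the states under $\hat\pi$, with average $\hat m$, and put $\delta=\hat m-m$. Let $Y^j$ be the limiting state driven by player $j$'s type and noises. For a process $f$, let $\Phi_j[f]$ solve
$$dz=(A_j^{\rm cl}z+\bar A_jf)dt+\sum_r(C_j^{r,\rm cl}z+\bar C_j^rf)dW^{j,r},\qquad z_0=0 .$$
Then
$$\hat X^j=Y^j+\Phi_j[\delta],\qquad\delta=d_N+\frac1N\sum_j(Y^j-\mathbb E^0Y^j)+\frac1N\sum_j\Phi_j[\delta].\tag{4.2}$$

Let $\omega_j$ consist of $\theta_j$ and the individual noises of player $j$. The states $\hat X^j$ are functions of the independent elements $W^0,\omega_1,\dots,\omega_N$. For a set $\mathcal J$ of players, let $\mathbb E_{\mathcal J}$ integrate out $(\omega_j)_{j\in\mathcal J}$. When $\mathcal J$ contains all players, this is $\mathbb E^0$.

**Lemma 4.3.** *Let $p\in\{2,4\}$ and $\|m\|_{\mathbb H^p}\le M$. Put $b=\mathbb E^0\hat m-m$. Then*
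$$\|\hat m_t-\mathbb E_{\mathcal J}\hat m_t\|_p^2\le C(1+\gamma)|\mathcal J|/N^2,\tag{4.3}$$
$$\|b_t\|_2^2\le C\big(\|d_N(t)\|_2^2+\|d_N\|^2+(1+\gamma)/N^2\big),\tag{4.4}$$
$$\|\delta\|^2\le C\big((1+\gamma)/N+\|d_N\|^2\big).\tag{4.5}$$

*Proof.* Since $\|\hat m_t\|_p\le\max_j\|\hat X^j_t\|_p$, estimates (2.3) and (3.4) and Gronwall's lemma give $\|\hat X_t^j\|_p^2\le C(1+\gamma)$.

Delete player $j$ from the system, keeping the normalization $1/N$, and call the resulting empirical mean $\hat m^{(j)}$. Then
$$\hat m-\hat m^{(j)}=\frac1N\hat X^j+\frac1N\sum_{l\ne j}\Phi_l[\hat m-\hat m^{(j)}].$$
By (2.3) and Gronwall's lemma, $\|\hat m_t-\hat m^{(j)}_t\|_p^2\le C(1+\gamma)/N^2$. As $\hat m^{(j)}$ does not depend on $\omega_j$, this proves (4.3) for $\mathcal J=\{j\}$. For $\mathcal J=\{j_1,\dots,j_q\}$, write
$$\hat m_t-\mathbb E_{\mathcal J}\hat m_t=\sum_{a=1}^q\mathbb E_{\{j_{a+1},\dots,j_q\}}\big(\hat m_t-\mathbb E_{\{j_a\}}\hat m_t\big).$$
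The summands are martingale differences. By the Burkholder and Minkowski inequalities, the squared $L^p$ norm of their sum is at most $C$ times the sum of their squared norms. This proves (4.3).

Next let $\delta^j=\mathbb E[\delta\mid W^0,\omega_j]$. Since $\delta^j-b=\mathbb E[\hat m-\mathbb E_{\{j\}}\hat m\mid W^0,\omega_j]$, we have
$$\|\delta_t^j-b_t\|_2^2\le C(1+\gamma)/N^2 .$$
The coefficients and noises of $\Phi_j$ depend only on $(W^0,\omega_j)$. Integrating out the other players in its linear equation gives $\mathbb E[\Phi_j[\delta]\mid W^0,\omega_j]=\Phi_j[\delta^j]$. By (4.2), therefore, $b=d_N+N^{-1}\sum_j\mathbb E^0\Phi_j[\delta^j]$, and
$$\|b_t\|_2^2\le2\|d_N(t)\|_2^2+C\int_0^t\|b_s\|_2^2ds+C(1+\gamma)/N^2 .$$
Gronwall's lemma gives (4.4). Combining it with (4.3) for the whole population gives (4.5). ∎

### 4.2 The Coalition's Value Gap

Fix a deviation and construct $\hat X$ on the same space. Apply Lemma 3.1 to each member, with $\hat z=\hat m$ and $z=\bar m_N$. Then $\bar x=N^{-1}\sum_jx^j$, where $x^j=X^j-\hat X^j$. Put
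$$\rho_i^2=\|\Delta u^i\|^2+\|\Delta S^i\|^2,\qquad\rho^2=\frac1n\sum_{i\in\mathcal I}\rho_i^2,\qquad\bar\psi=\frac1n\sum_{i\in\mathcal I}\psi_i .$$
Averaging over the coalition gives
$$\mathcal G\le-L_1-L_2-c\rho^2,\tag{4.6}$$
where
$$\begin{aligned}L_1&=\frac1n\sum_{i\in\mathcal I}\mathbb E\int_0^Te^{-\beta t}\langle\delta,G_ix^i+G_i'w^i\rangle dt,\\L_2&=\mathbb E\int_0^Te^{-\beta t}\langle\bar\psi,\bar x\rangle dt+\frac{e^{-\beta T}}n\sum_{i\in\mathcal I}\mathbb E\langle\bar H_i\hat m_T,\bar x_T\rangle .\end{aligned}$$
The term $L_1$ comes from the forecast error, and $L_2$ from the coalition's influence on the mean.

**Lemma 4.4.** *Every deviation satisfies*
$$\sup_t\|\bar x_t\|_2\le C\frac nN\rho,\qquad\frac1n\sum_{i\in\mathcal I}\Big(\sup_t\|x_t^i\|_2^2+\|w^i\|^2\Big)\le C\rho^2,\tag{4.7}$$
$$|L_2|\le C\rho\,\frac{\sqrt{n^2+(1+\gamma)n}}N.\tag{4.8}$$
*Moreover, $\rho^2\le Cn^{-1}\sum_{i\in\mathcal I}(\|w^i\|^2+\|\Delta S^i\|^2)$.*

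*Proof.* Members satisfy (3.8), and $x^j=\Phi_j[\bar x]$ for nonmembers. Hence
$$\|x^j_t\|_2\le C\Big(\int_0^t\|\bar x_s\|_2^2ds\Big)^{1/2}+C\rho_j\mathbf 1_{\{j\in\mathcal I\}} .$$
Average over $j$, use $\sum_{i\in\mathcal I}\rho_i\le n\rho$, and apply Gronwall's lemma. This bounds $\bar x$, then $x^i$, and then $w^i=\Delta u^i+K_ix^i$, which proves (4.7). The last assertion of the lemma follows in the same way after substituting $\Delta u=w-Kx$ in (3.8).

For (4.8), write $\psi_i=\Lambda_i\hat X^i+f_i$. Here $\Lambda_i$ is a bounded function of $(t,\theta_i)$, and
$$|f_i|\le C(1+|m|+|\delta|+|\eta_i|+|\xi_i|).$$
By (4.2), $\hat X^i=\mu_{\theta_i}+(Y^i-\mu_{\theta_i})+\Phi_i[\delta]$. Given $W^0$ and the types, the middle terms are independent and centered. Thus (3.4) and (3.10) give
$$\|\bar\psi\|^2+\|\hat m_T\|_2^2\le C\Big(1+\frac{1+\gamma}n+\|\delta\|^2\Big)\le C\Big(1+\frac{1+\gamma}n\Big).$$
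The last step uses (4.5) and $\|d_N\|\le C$. Now (4.8) follows from (4.7) and Cauchy–Schwarz. ∎

*Proof of Theorem 4.1.* By (4.7), $|L_1|\le C\rho\|\delta\|$. Insert this and (4.8) in (4.6), and maximize over $\rho\ge0$:
$$\mathcal G\le C\Big(\|\delta\|^2+\frac{n^2+(1+\gamma)n}{N^2}\Big).$$
Since $n\le N$, estimate (4.5) finishes the proof. ∎

*Proof of Corollary 4.2.* In (a), $\|M_N-\mathscr T[m]\|\le Cn/N$, which proves the first claim. At a fixed type vector, the residual in (4.1) is $\tilde d=N^{-1}\sum_j\mu_{\theta_j}-m$. As a function of the types, it is an average of independent bounded elements of the Hilbert space $\mathbb H_0^2$, with mean $d_N$. The type average of $\|\tilde d\|^2$ is therefore at most $\|d_N\|^2+C/N$. This proves the second claim.

For (b) we follow [12]. Now $d_N=0$, so $\|\tilde d\|$ has mean at most $C/\sqrt N$. Changing one type changes it by at most $C/N$. By McDiarmid's inequality [13], it exceeds its mean by $s$ with probability at most $e^{-cNs^2}$. Hence $\|\tilde d\|^2\le C(1+\log(1/\alpha))/N$ on an event of probability at least $1-\alpha$. This event does not depend on the coalition. ∎

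## 5 Information Dependence

The term $1/N$ in (4.1) rewards knowledge of the forecast error. Any observed state carries some of that knowledge, because the empirical mean enters its dynamics. How much it carries depends on the noise.

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $m\in\mathbb H_0^4$ with $\|m\|_{\mathbb H^4}\le M$. Let $\mathcal I\subseteq\mathcal O$ have sizes $n$ and $\ell$. Suppose that for some $a_0>0$, each $j\in\mathcal O$ and $F_j$-almost every type,*
$$C^r=\bar C^r=D^r=0\ \text{ for all }r,\qquad\Sigma:=\sum_{r>r_0}\sigma^r\sigma^{r\top}\ge a_0I.\tag{5.1}$$
*Then, with a constant that also depends on $a_0$,*
$$\mathcal E_{\mathcal I}^{\mathcal O}\le C\Big(\frac{n^2+(1+\gamma)^2\ell}{N^2}+\|d_N\|^2\Big).\tag{5.2}$$

Unobserved players need not satisfy (5.1). At a fixed point, with $F_j=F$ outside $\mathcal I$, the residual term is at most $Cn^2/N^2$. A single player whose type satisfies (5.1) then gains $O(N^{-2})$ from its own state history at fixed temperature, where [12] gives $O(N^{-1})$.

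In the two lower bounds we omit the index $r$, and constants may depend on all the model data.

**Proposition 5.2.** *Consider the scalar model with a single type $\theta$. Assume $C_\theta=\bar C_\theta=D_\theta=0$, $\bar A_\theta\ne0$, $\bar H_\theta>0$ and $x_0\ne0$. At the fixed point, for all $\gamma>0$ and $1\le n\le\ell\le N$,*
$$\mathcal E_{\mathcal I}^{\mathcal O}\ge c\,\frac{n^2+\ell}{N^2}.$$

The fixed point exists on every horizon by [12, Proposition 3.1], which gives existence and uniqueness for a single type with $C_\theta(C_\theta+\bar C_\theta)\ge0$. Taking $\ell=N$ shows that the terms $1/N$ and $n^2/N^2$ in (4.1) are both attained. In particular, the order $1/N$ fails in this example once $n/\sqrt N\to\infty$.

**Theorem 5.3.** *Consider the scalar model at a fixed point. Let player $i$ have type $\zeta$ and let the other types have law $F$. Assume $D_\zeta\ne0$ and $\int D_\theta^2F(d\theta)>0$.*

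*(a) If $(\bar A_\zeta,\bar C_\zeta)\ne(0,0)$, then for each $\gamma_0>0$ there are $c>0$ and $N_0$ such that*
$$c\,\frac{1+\gamma}N\le\mathcal E_{\{i\}}^{\{i\}}\le\mathcal E_{\{i\}}\le C\,\frac{1+\gamma}N\qquad(N\ge N_0,\ \gamma\ge\gamma_0).$$
*The lower bound is achieved by decentralized rules that are admissible in the sense of [12].*

*(b) If $\bar A_\zeta=\bar C_\zeta=0$, then $\mathcal E_{\{i\}}\le C(1+\gamma)/N^2$.*

Proposition 5.1 of [12] gives a lower bound of order $\gamma/N$ when there are no mean-state costs and $D\bar C$ does not vanish. That bound uses full information.

### 5.1 Filtering the Empirical Mean

We use the following case of the Fujisaki–Kallianpur–Kunita equation [6, Theorem 4.1], applied conditionally on the initial information. Let $O_t=\int_0^th_sds+\mathsf W_t$, where $\mathsf W$ is a standard vector Brownian motion for a filtration $(\widetilde{\mathcal F}_t)$ and $h\in\mathbb H^2$ is progressive for that filtration. Let $(\mathcal Y_t)$ be generated by $O$ and an $\widetilde{\mathcal F}_0$-measurable element of a Polish space. Then $\mathsf I_t=O_t-\int_0^t\mathbb E[h_s\mid\mathcal Y_s]ds$ is a $(\mathcal Y_t)$-Brownian motion, and every bounded $\widetilde{\mathcal F}_0$-measurable $U$ satisfies
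$$\mathbb E[U\mid\mathcal Y_T]=\mathbb E[U\mid\mathcal Y_0]+\int_0^T\operatorname{Cov}(U,h_s\mid\mathcal Y_s)\,d\mathsf I_s .$$
Subtracting a $(\mathcal Y_t)$-adapted process $h^0$ from $h$ leaves the covariance unchanged. The Itô isometry and conditional Cauchy–Schwarz then give
$$\big\|\mathbb E[U\mid\mathcal Y_T]-\mathbb E[U\mid\mathcal Y_0]\big\|_2^2\le\int_0^T\mathbb E\Big[\mathbb E\big[|U|^2\mid\mathcal Y_s\big]\,\mathbb E\big[|h_s-h_s^0|^2\mid\mathcal Y_s\big]\Big]ds.\tag{5.3}$$

*Proof of Theorem 5.1.* Fix a deviation allowed in $\mathcal E_{\mathcal I}^{\mathcal O}$. Let $\mathcal Y_s$ be generated by the entire path of $W^0$, the types in $\mathcal O$, and the states in $\mathcal O$ up to time $s$.

*Step 1: reduction to a conditional expectation.* By (5.1), members have $G_i'=0$ and $\dot x^i=A_i^{\rm cl}x^i+\bar A_i\bar x+B_iw^i$. Let $y^i$ solve this equation without the term $\bar A_i\bar x$. Then $G_iy^i$ is $\mathcal Y_T$-measurable. By (4.7), $\|x^i-y^i\|\le Cn\rho/N$ and $n^{-1}\sum_i\|y^i\|^2\le C\rho^2$. It follows that
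$$|L_1|\le C\rho\Big(V+\frac nN\|\delta\|\Big),\qquad V^2=\int_0^T\big\|\mathbb E[\delta_t\mid\mathcal Y_T]\big\|_2^2dt.\tag{5.4}$$
Fix $t$ and decompose
$$\delta_t=b_t+(\hat m_t-\mathbb E_{\mathcal O}\hat m_t)+Z,\qquad Z=\mathbb E_{\mathcal O}(\hat m_t-\mathbb E^0\hat m_t).\tag{5.5}$$
Lemma 4.3 controls the first two terms and gives $\|Z\|_4^2\le C(1+\gamma)/N$. The variable $Z$ depends only on $W^0$ and the unobserved $\omega_j$, and $\mathbb E[Z\mid\mathcal Y_0]=0$.

*Step 2: the observation equation.* Let $\widetilde{\mathcal F}_s=\mathcal F_s\vee\sigma(W^0,\omega_j:j\notin\mathcal O)$. This adds to $\mathcal F_s$ only future increments of the common and unobserved noises. The individual noises of observed players therefore remain Brownian motions. For $j\in\mathcal O$, put
$$O^j=\Sigma_j^{-1/2}\Big(X^j-x_0-\sum_{r\le r_0}\sigma_j^rW^{0,r}\Big).$$
The vector $O=(O^j)_{j\in\mathcal O}$ has the form required for (5.3), with
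$$h^j=\Sigma_j^{-1/2}(A_jX^j+B_ju^j+\bar A_j\bar m_N).$$
Together with $\mathcal Y_0$, it generates $(\mathcal Y_s)$. Define $h^0$ by replacing $\bar m_N$ with $\mathbb E^0\hat m$ in this formula. Then $h^0$ is $(\mathcal Y_s)$-adapted, and
$$|h-h^0|^2\le C\ell\big(|\hat m-\mathbb E^0\hat m|^2+|\bar x|^2\big).\tag{5.6}$$

*Step 3: truncation.* The deviation affects the observations through $\bar x$, for which we control only a second moment. We therefore take $U=Z\mathbf 1_{\{|Z|^2\le\lambda\}}$ with $\lambda>0$. For the first term of (5.6) we use $|U|\le|Z|$, Cauchy–Schwarz and (4.3) with $p=4$. For the second we use $|U|^2\le\lambda$ and (4.7). The right side of (5.3) is then at most
$$C\ell\Big(\frac{(1+\gamma)^2}{N^2}+\lambda\rho^2\Big).$$
Also $\|Z-U\|_2^2\le\|Z\|_4^4/\lambda\le C(1+\gamma)^2/(\lambda N^2)$. Choose $\lambda=\epsilon^2/\ell$ with $0<\epsilon\le1$. Since $\mathbb E[Z\mid\mathcal Y_0]=0$, we obtain
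$$\big\|\mathbb E[Z\mid\mathcal Y_T]\big\|_2^2\le C\Big(\epsilon^2\rho^2+\frac{(1+\gamma)^2\ell}{\epsilon^2N^2}\Big).$$
By (5.5) and Lemma 4.3, $V^2$ obeys the same bound with $C\|d_N\|^2$ added.

Insert this bound in (5.4). Fix $\epsilon$ so small that the resulting term $C\epsilon\rho^2$ is at most half of $c\rho^2$ in (4.6). By (4.5), $n^2\|\delta\|^2\le C(n^2+(1+\gamma)n)$. Using (4.8) and $n\le\ell$, and maximizing over $\rho$, gives (5.2). ∎

### 5.2 Profitable Step Corrections

Both lower bounds start from one family of deviations in the scalar model. Fix $t_0\in[T/2,T)$, put $\tau_0=T-t_0$, and take a nonzero $\chi\in L^2(\mathcal F_{t_0})$. Every member keeps the Gaussian form and variance of (3.3) and uses the correction $w=\epsilon\chi\mathbf 1_{[t_0,T]}$, where $\epsilon\in\mathbb R$.

The state differences are linear in $\epsilon$. Let $L(\chi)$ be the value of $L_1+L_2$ at $\epsilon=1$. Lemmas 3.1 and 4.4 give $\mathcal G\ge-\epsilon L(\chi)-C\epsilon^2\|\chi\|_2^2$. For a suitable $\epsilon$, therefore,
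$$\mathcal G\ge c\,L(\chi)^2/\|\chi\|_2^2.\tag{5.7}$$
We also use that $P$ is bounded away from zero. This follows from $H>0$ and the Lyapunov form of (3.1).

*Proof of Proposition 5.2.* Suppress the type. At the fixed point, (3.2) and (3.9) form a homogeneous linear ODE for $(m,\eta)$, with $\eta_T=0$. Since $m_0=x_0\ne0$, we have $m_T\ne0$.

At $\epsilon=1$, the step correction gives $\bar x=(n/N)\bar\phi\chi$ and $x^i=\phi\chi$ on $[t_0,T]$, where
$$\dot{\bar\phi}=(A^{\rm cl}+\bar A)\bar\phi+B,\qquad\dot\phi=A^{\rm cl}\phi+\tfrac nN\bar A\bar\phi+B,\qquad\bar\phi(t_0)=\phi(t_0)=0 .$$
Both functions equal $B(t-t_0)(1+O(\tau_0))$, uniformly in $n\le N$. Moreover,
$$L(\chi)=\int_{t_0}^Te^{-\beta t}\Big[P\bar A\phi\,\mathbb E(\delta_t\chi)+\frac nN\bar\phi\,\mathbb E(\bar\psi_t\chi)\Big]dt+\frac nNe^{-\beta T}\bar H\bar\phi(T)\,\mathbb E(\hat m_T\chi).$$

First take $\chi=1$. Since $\mathbb E\delta_t=0$ and $\mathbb E\bar\psi_t$ is bounded,
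$$L(1)=\frac nN\big(e^{-\beta T}\bar HBm_T\tau_0+O(\tau_0^2)\big).$$
Fix $\tau_0$ so small that the first term dominates and $\phi/B\ge(t-t_0)/2$. Then (5.7) gives a gain of at least $cn^2/N^2$.

Next take $\chi=N^{-1}\sum_{j\in\mathcal O}(\hat X^j_{t_0}-m_{t_0})$. The coalition observes this variable, because $X=\hat X$ up to time $t_0$. Here
$$d\delta=(A^{\rm cl}+\bar A)\delta\,dt+\frac\sigma N\sum_jdW^j .$$
Thus $\mathbb E(\delta_t\delta_{t_0})\ge c/N$ for $t\ge t_0$. Both $\delta$ and $\Phi_j[\delta]$ are integrals of bounded deterministic kernels against $N^{-1}\sum_lW^l$. By (4.2),
$$|\operatorname{Cov}(\hat X_t^j,\hat X_s^l)|\le C(\mathbf 1_{\{j=l\}}+1/N).$$
This estimate and exchangeability give
$$\|\chi\|_2^2\le\frac{C\ell}{N^2},\qquad|\mathbb E(\bar\psi_t\chi)|+|\mathbb E(\hat m_T\chi)|\le\frac CN,\qquad\mathbb E(\delta_t\chi)=\frac\ell N\mathbb E(\delta_t\delta_{t_0})\ge\frac{c\ell}{N^2}.$$
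Hence $|L(\chi)|\ge(c_1\ell-C_1n)/N^2$ for constants $c_1,C_1>0$. If $c_1\ell\ge2C_1n$, then (5.7) gives a gain of at least $c\ell/N^2$. Otherwise $\ell\le Cn^2$, and the choice $\chi=1$ already gives that bound. ∎

### 5.3 Probing the Empirical Mean

*Proof of Theorem 5.3.* In (b), $G_\zeta=G_\zeta'=0$, so $L_1=0$ and the claim follows from (4.6) and (4.8). The upper bound in (a) is Corollary 4.2(a).

For the lower bound, put $\nu=(1+\gamma)/N$. We show that one value of the empirical mean is worth $c\nu$, and that the player can learn it at arbitrarily small cost.

*Step 1: the forecast error persists.* The fixed point is deterministic and continuous. Hence the functions $k_\theta$ are uniformly bounded and the functions $\mu_\theta$ are uniformly Lipschitz. The residual $d_N=(\mu_\zeta-m)/N$ and its Lipschitz constant are $O(1/N)$. Lemma 4.3 gives $\sup_t\|\delta_t\|_2^2\le C\nu$.

In (4.2), the $Y^j$ are independent and satisfy $\|Y_t^j-Y_s^j\|_2^2\le C(1+\gamma)|t-s|$. The drift and diffusion coefficients of $\Phi_j[\delta]$ have second moments at most $C\nu$. Therefore
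$$\|\delta_t-\delta_s\|_2^2\le C\nu|t-s|.\tag{5.8}$$

To bound $\|\delta_t\|_2$ from below, condition on the types. The vector $\hat X$ has affine drift with matrix $\mathcal A_{jl}=A_j^{\rm cl}\mathbf 1_{\{j=l\}}+\bar A_j/N$. Its martingale coordinates $\mathcal M^j$ are orthogonal, and $d\langle\mathcal M^j\rangle\ge\gamma D_j^2\hat R_j^{-1}dt$. Variation of constants gives
$$\hat m_t-\mathbb E[\hat m_t\mid\theta^N]=\frac1N\sum_j\int_0^t\Psi_j(s)\,d\mathcal M_s^j,\qquad\dot\Psi=-\mathcal A^\top\Psi,\quad\Psi(t)=(1,\dots,1)^\top .$$
The absolute row sums of $\mathcal A^\top$ are bounded by $C$. Hence $\Psi_j(s)\ge1/2$ for all $j$ when $0\le t-s\le c$. Averaging over the types, for $t\ge T/2$, $N\ge2$ and $\gamma\ge\gamma_0$,
$$\|\delta_t\|_2^2\ge c\gamma\frac{N-1}{N^2}\int D_\theta^2F(d\theta)\ge c\nu .$$
With (5.8), this shows that for all sufficiently small $\tau_0$,
$$\mathbb E(\delta_t\delta_{t_0})\ge c\nu\qquad(t_0\le t\le T).\tag{5.9}$$

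*Step 2: an informed deviation.* Take the step correction with $\chi=\delta_{t_0}$. At $\epsilon=1$, Lemma 4.4 gives $\rho\le C\sqrt\nu$ and $|L_2|\le C\nu/\sqrt N$.

Put $\delta'=\mathbb E_{\{i\}}\delta$, which is independent of player $i$'s noises. By (4.3), $\|\delta_t-\delta_t'\|_2\le C\sqrt{\nu/N}$. On $[t_0,T]$, let $y$ solve
$$dy=(A_\zeta^{\rm cl}y+B_\zeta\delta'_{t_0})dt+(C_\zeta^{\rm cl}y+D_\zeta\delta'_{t_0})dW^i,\qquad y_{t_0}=0 .$$
By (2.3) and (4.7), $\|x_t^i-y_t\|_2\le C\sqrt{\nu/N}$. Also $\mathbb E_{\{i\}}y_t=\phi(t)\delta'_{t_0}$, where now $\dot\phi=A_\zeta^{\rm cl}\phi+B_\zeta$ and $\phi(t_0)=0$. Replacing $(\delta,x^i)$ by $(\delta',y)$ in $L_1$, and then $\delta'$ by $\delta$, yields
$$L(\delta_{t_0})=\int_{t_0}^Te^{-\beta t}(G_\zeta\phi+G_\zeta')\,\mathbb E(\delta_t\delta_{t_0})\,dt+O(\nu/\sqrt N).$$

If $\bar C_\zeta\ne0$, then $G'_\zeta=\bar C_\zeta P_\zeta D_\zeta$ dominates $G_\zeta\phi$ for small $\tau_0$. If $\bar C_\zeta=0$, then $G_\zeta\phi+G_\zeta'=\bar A_\zeta P_\zeta\phi$. In both cases this function has a constant nonzero sign on $(t_0,T]$, and it does not depend on $N$ or $\gamma$.

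Fix such a $\tau_0$. By (5.9), $|L(\delta_{t_0})|\ge c\nu$ for $N\ge N_0$. By (5.7), the correction $\epsilon\delta_{t_0}\mathbf 1_{[t_0,T]}$ gains at least $c\nu$ for a suitable $\epsilon$.

*Step 3: learning the mean.* Now fix $N$ and $\gamma$, and let $\tau>0$ be small. The player follows $\hat\pi$ until a probe that ends at $t_0$.

If $\bar C_\zeta=0$, it uses $\mathcal N\big(-(\sigma_\zeta+C_\zeta X^i)/D_\zeta,\ \tau^2\big)$ on $[t_0-\tau,t_0)$. This almost removes its noise. It then computes
$$\begin{aligned}m^\tau&=\frac1{\bar A_\zeta\tau}\Big(X^i_{t_0}-X^i_{t_0-\tau}-\int_{t_0-\tau}^{t_0}(A_\zeta X^i+B_\zeta u^i)dt\Big)\\&=\frac1\tau\int_{t_0-\tau}^{t_0}\bar m_N\,dt+\frac{D_\zeta}{\bar A_\zeta}\big(\widetilde W^i_{t_0}-\widetilde W^i_{t_0-\tau}\big).\end{aligned}$$

If $\bar C_\zeta\ne0$, it uses $\mathcal N\big((\pm1-\sigma_\zeta-C_\zeta X^i)/D_\zeta,\ 1\big)$ on two consecutive intervals of length $\tau$, one for each sign. Its quadratic variations on these intervals are
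$$q_\pm=\int\big[(\pm1+\bar C_\zeta\bar m_N)^2+D_\zeta^2\big]dt .$$
Choose deterministic partitions so fine that the sums of squared increments $\hat q_\pm$ satisfy $\mathbb P(|\hat q_\pm-q_\pm|>\tau^2)\le\tau$. Put $m^\tau=(\hat q_+-\hat q_-)/(4\bar C_\zeta\tau)$.

In both cases, $m^\tau$ is a Borel function of the player's own path up to $t_0$. The probing feedback is affine, with coefficients and variance bounded uniformly in $\tau$. The second moments of the states are thus bounded on $[0,t_0]$, uniformly in $\tau$. Hence $(w,\Delta S)\mathbf 1_{[0,t_0)}\to0$ in $\mathbb H^2$ as $\tau\downarrow0$. By (2.3), $\sup_{t\le t_0}|X_t-\hat X_t|\to0$ in $L^2$. Since $\hat m$ is continuous, $m^\tau\to\hat m_{t_0}$ in probability.

After $t_0$, the player uses the step correction with $\chi$ equal to $m^\tau-m_{t_0}$ clipped to $[-\lambda,\lambda]$. Let $\tau\downarrow0$ and then $\lambda\to\infty$. The pair $(w,\Delta S)$ converges in $\mathbb H^2$ to that of Step 2, so the quadratic costs converge. The probe changes the entropy cost by $O(\tau|\log\tau|)$, which vanishes. The gains therefore converge to the gain of Step 2.

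Finally, each of these rules has finitely many stages. On each stage the closed-loop coefficients are Lipschitz given the past, both in (2.1) and in the realization of Remark 2.2. The two realizations thus have pathwise unique strong solutions with the same law, and the action moments and entropies are integrable uniformly in the types. The rules are therefore admissible in the sense of [12]. ∎

## 6 Conclusions

For convex entropy-regularized LQ games with continuous types, the $1/N$ Nash bound at a fixed point and fixed temperature survives controlled common noise and coalitions of up to $\sqrt N$ players. When the observed players have additive, nondegenerate noise and the fixed point has a fourth moment, the worst-case order is $(n^2+\ell)/N^2$. In the scalar model, under the conditions of Theorem 5.3(a), a player who controls its volatility recovers the full-information order from its own history.

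Two questions are not settled here. With common noise we construct a fixed point only for short horizons or weak coupling, although the upper bounds hold on every horizon and for inconsistent inputs. We also do not determine the exact own-history order in the scalar model when $D_\zeta=0$ but the volatility depends on the state or the mean.
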